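# Sharp Sample Thresholds for PAC-Bayesian Fairness Certificates on Stochastic and Deterministic Majority Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayesian fairness certificate of Bastian et al. (2026a) for a deterministic majority vote depends on the *partition gap* of its weights. We ask how far this gap can be enlarged by giving up some fairness. In the worst case, giving up almost everything does not help. We construct a task with $n$ voters on which one vote is perfectly accurate and fair, while every accurate vote with Equal Opportunity violation below $0.49$ has relative gap at most $n^{-n/2+o(n)}$. The main step is an average-case version, with the optimal exponent, of the Håstad–Alon–Vu lower bound on the weights of threshold functions. We then determine how many examples the certificates need. With Dirichlet posteriors, they start to guarantee a violation below $1/2$ at $(\frac58+o(1))\,n^2\log_2 n$ positive examples per group, for stochastic and deterministic classifiers alike. Unrestricted posteriors lower the constant to $\frac12$, Gaussian posteriors need $n^{n+o(n)}$ examples, and Categorical posteriors can fail at every sample size.

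## 1 Introduction

A classifier that takes decisions about people should come with evidence that it treats groups alike on unseen data (Dwork et al., 2012; Hardt et al., 2016). Bastian et al. (2026a) provide such evidence for weighted majority votes through a self-bounding algorithm, which minimizes a PAC-Bayesian bound on risk and unfairness. For a deterministic vote, their bound builds on Leblanc and Germain (2025) and depends on the partition gap, the imbalance of the most even split of the weights. Their algorithm ends with three heuristics meant to enlarge this gap.

This raises a question. *How large a gap can be bought with a given loss of fairness, and how many examples does the certificate then need?*

If no prediction may change, the worst gap relative to the total weight is known to be $n^{-n/2+o(n)}$ (Håstad, 1994; Alon and Vu, 1997). These lower bounds follow a long chain of exact constraints, so one may hope that a few errors break the chain. We show that the same bound holds even when almost half of the predictions may change. We also describe the surviving votes precisely enough to obtain the following worst-case sample sizes.

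| Posteriors | Positive examples per group to certify level $r<1/2$ |
|---|---|
| Categorical | no number suffices |
| Gaussian ($r<1/4$) | $n^{(1+o(1))n}$ |
| Dirichlet | $(\frac58+o(1))\,n^2\ln n\,/\ln\frac1{1-r}$ |
| Unrestricted, Dirichlet prior | $(\frac12+o(1))\,n^2\ln n\,/\ln\frac1{1-r}$ |

Each row holds for both stochastic and deterministic classifiers.

**Organization of the paper.** Sections 2 and 3 recall the certificates and discuss earlier work. Section 4 gives the lower bounds on the gap and on the KL divergence, with matching upper bounds. Section 5 derives the table. The main construction is in Appendix A.

## 2 Majority Vote Setting

### 2.1 Setting and Notations

We fix voters $f_1,\dots,f_n:\mathcal X\to\{-1,+1\}$. A vector $w\in\mathbb R^n$ defines the vote $h_w=\sum_i w_if_i$, which predicts through its sign. A wrong prediction costs $1$ and a tie costs $\frac12$. The **partition gap** of $w$ is
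$$\overline w:=\min_{z\in\{-1,+1\}^n}|w\cdot z|.$$
We write $w_{(i)}$ for the $i$-th largest of $|w_1|,\dots,|w_n|$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $n$ is sufficiently large.

### 2.2 Classical PAC-Bayesian Theory

The Gibbs classifier $G_\rho$ predicts with a vote drawn from a posterior $\rho$ on weight vectors. Bastian et al. (2026a) use three families of posteriors:

- Categorical $\mathcal C(\alpha)$, with the uniform prior on the voters;
- Dirichlet $\mathrm{Dir}(\alpha)$, with prior $\mathrm{Dir}(\mathbf 1)$ (see also Zantedeschi et al., 2021);
- Gaussian $\mathcal N(\alpha,I)$, with prior $\mathcal N(0,I)$.

Fix $\delta\in(0,1)$ and a prior $\pi$. Given a sample $U$, let $[R_U^\downarrow,R_U^\uparrow]$ be the set of $x\in[0,1]$ such that
$$\mathrm{kl}\big(\widehat R_U(G_\rho)\,\|\,x\big)\le\frac{\mathrm{KL}(\rho\|\pi)+\ln(2\sqrt{|U|}/\delta)}{|U|}.\tag{1}$$
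Here $\widehat R_U$ is the empirical risk and $\mathrm{kl}$ is the divergence between Bernoulli laws. For empty $U$, the interval is $[0,1]$.

**Theorem 2.1** (Seeger, 2002; Maurer, 2004). *With probability at least $1-\delta$ over an i.i.d. sample $U$, the true risk of $G_\rho$ lies in $[R_U^\downarrow,R_U^\uparrow]$ for every $\rho$.*

## 3 Group Fairness Setting

### 3.1 Fairness Measures and Certificates

Each example belongs to a group $g\in\{a,b\}$. The Equal Opportunity violation (EOP) is the absolute difference between the risks of the two groups on positive examples. Equalized Odds (EO) averages this difference over the labels, and Demographic Parity (DP) compares the rates of positive predictions. Given a sample $S$, let $S_g$ be the positive examples of group $g$, and let $m_g=|S_g|$.

**Stochastic certificates.** The risk of $G_\rho$ is certified by $R_S^\uparrow$, and its EOP by
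$$F:=\max\{R_{S_a}^\uparrow-R_{S_b}^\downarrow,\ R_{S_b}^\uparrow-R_{S_a}^\downarrow\}.$$

**Deterministic certificates.** Let $\theta^-$ and $\theta^+$ be the smallest and largest probability, over $z\in\{-1,+1\}^n$, that a vote drawn from $\rho$ disagrees with $h_\alpha$ on the voting pattern $z$. When $\theta^++\theta^-<1$, the bounds of Bastian et al. (2026a, Section 4) on the risk and the EOP of $h_\alpha$ can be written as
$$\mathfrak R:=\frac{R_S^\uparrow-\theta^-}{1-\theta^+-\theta^-},\qquad \mathfrak F:=\frac{F+\theta^+-\theta^-}{1-\theta^+-\theta^-}\ \ge F.\tag{2}$$

For Categorical posteriors, $\theta^-=0$ and $\theta^+=(1-\overline\alpha)/2$. For Dirichlet posteriors, $\theta^-=0$ and $\theta^+=I_{1/2}\big(\frac{\|\alpha\|_1+\overline\alpha}2,\frac{\|\alpha\|_1-\overline\alpha}2\big)$, where $I$ is the regularized incomplete beta function. For Gaussian posteriors, $\theta^-=\Phi(\|\alpha\|_1/\sqrt n)$ and $\theta^+=\Phi(\overline\alpha/\sqrt n)$, where $\Phi$ is the standard normal upper tail.

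All four certificates are valid when the conclusion of Theorem 2.1 holds for $S$, $S_a$ and $S_b$. The convention on ties plays no role in them, since sampled votes almost surely have no ties and $\overline\alpha=0$ gives $\mathfrak F\ge1$.

**Definition 3.1.** A posterior *certifies level $r$* for the stochastic classifier if $R_S^\uparrow,F\le r$, and for the deterministic classifier if $\mathfrak R,\mathfrak F\le r$. A task is *separable* if some $w\in\mathbb R_{\ge0}^n$ with $\overline w>0$ has zero risk, and hence zero EOP.

### 3.2 Related Works

**Weights of threshold functions.** Every threshold function has integer weights of size $n^{n/2+o(n)}$ (Muroga et al., 1961), and this is optimal for exact representation (Håstad, 1994; Alon and Vu, 1997). Under the uniform distribution, polynomial weights suffice for any constant error (Diakonikolas and Servedio, 2009). Under arbitrary distributions, the lower bounds known to us that tolerate constant error are at most singly exponential. Related results at that scale are those of Goldmann et al. (1992), Sherstov (2019), and Diakonikolas and Servedio (2009, Proposition 44), the last giving $2^{\Omega(n)}$ at error $1/(n+2)$. We obtain $n^{n/2-o(n)}$ at error $\frac12-o(1)$.

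**Limits of PAC-Bayes.** Livni and Moran (2020) show that PAC-Bayesian bounds cannot establish the learnability of thresholds on the line. For votes, results on private learning (Beimel et al., 2019; Feldman and Xiao, 2015) imply that every fixed prior gives mass $e^{-\Omega(n^2)}$ to the good predictors on some task. No argument valid for all priors can go further, because there are at most $2^{n^2}$ threshold functions. We show that the usual priors lose another factor of order $\ln n$ in the exponent, and we find the constant. Bastian et al. (2026b) certify a sampled vote by disintegration, an approach that we do not analyze here.

**Techniques.** Our tests combine copies of variables, random signed sums of disjoint equations, and anti-concentration. These ideas appear in the hardness reduction of Guruswami and Raghavendra (2009). Our recursive parity checks are modeled on the codes of Spielman (1996). The new difficulty is that all this protection must use only $o(n)$ voters, since a constant-factor overhead would already change the exponent.

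## 4 The Cost of a Fair Majority Vote

### 4.1 Deterministic Classifiers

For a distribution $\mu$ on $\{-1,+1\}^n$, let
$$e_\mu(w):=\mathbb P_{z\sim\mu}[w\cdot z<0]+\tfrac12\mathbb P_{z\sim\mu}[w\cdot z=0].$$
This is the risk of $w$ on the examples $(yz,y)$, where $y$ is a uniform label. Our main result describes all votes that beat a coin flip on a suitable $\mu$.

**Theorem 4.1.** *For any $\varepsilon\in[n^{-c},\frac12)$, put $\Delta=(\ln n/\varepsilon)^{Cn}$ and $\gamma=\Delta\,n^{-n/2}$. There are $\mu$ and $w^\star\in\mathbb R_{\ge0}^n$, with $w^\star\cdot z=1$ on the support of $\mu$, such that every $w$ in the cone $B:=\{w:e_\mu(w)\le\frac12-\varepsilon\}$ satisfies:*

- *(a) $\overline w\le\gamma\|w\|_1$, and $0<|w_i+w_j|\le\gamma\|w\|_1$ for some $i\ne j$;*
- *(b) $|w_i+w_j-w_k-w_l|\le\gamma|w_i+w_j|$ for some distinct $i,j,k,l$;*
- *(c) $w_{(i)}\le\Delta\,n^{-i/2}\|w\|_1$ for every $i$.*

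*Moreover, (d) the volume of $B\cap[-1,1]^n$ is at most $\gamma^n$.*

*Proof.* See Appendix A. ∎

By (a), integer weights with error at most $\frac12-\varepsilon$ have $\|w\|_1\ge1/\gamma$. This is $n^{n/2-o(n)}$ whenever $\varepsilon=n^{-o(1)}$, which matches the upper bound for exact representation.

**The hard task.** From now on, $\varepsilon=1/\ln n$, so that $\ln(1/\gamma)=\frac n2\ln n-O(n\ln\ln n)$. We define a task $\mathcal D^\star$ on $\mathcal X=\{-1,+1\}^n$, whose voters are the stumps $f_i(x)=x_i$. Group $b$ has an arbitrary probability $p_b\in(0,\frac12]$, and the label is uniform in each group. Positive examples of group $b$ have $x\sim\mu$. All other examples have $x=y\mathbf 1$, so every voter is right on them.

**Corollary 4.2.** *The task $\mathcal D^\star$ is separable, and $w^\star$ has zero risk, EOP, EO and DP. Every $w$ with $w\cdot\mathbf 1>0$ has risk at most $p_b/2$. If such a $w$ has $\overline w>\gamma\|w\|_1$, then its EOP exceeds $\frac12-\varepsilon$, and its EO and DP exceed $\frac14-\frac\varepsilon2$.*

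*Proof.* When $w\cdot\mathbf 1>0$, the risk is $p_be_\mu(w)/2$, the EOP is $e_\mu(w)$, and EO and DP equal $e_\mu(w)/2$. We conclude by Theorem 4.1(a). A small generic positive perturbation of $w^\star$ has positive gap and zero risk, which gives separability. ∎

On this task accuracy is easy to obtain, but a vote with a usable gap rejects nearly half or more of the positive examples of group $b$. No improvement of the heuristics can avoid this.

### 4.2 Stochastic Classifiers

The stochastic certificate does not involve the gap. It meets the same obstacle through its KL term. Let $e_\mu(\rho)=\mathbb E_{w\sim\rho}\,e_\mu(w)$.

**Theorem 4.3.** *For any posterior $\rho$ with $e_\mu(\rho)\le\frac12-2\varepsilon$:*

1. *$\rho$ is not Categorical;*
2. *if $\rho$ is Gaussian, then $\mathrm{KL}(\rho\|\pi)\ge n^{n-o(n)}$;*
3. *if $\rho$ is Dirichlet, then $\mathrm{KL}(\rho\|\pi)\ge\frac58n^2\ln n-O(n^2\ln\ln n)$;*
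4. *if $\pi$ is $\mathrm{Dir}(\mathbf 1)$ or $\mathcal N(0,I)$, then $\mathrm{KL}(\rho\|\pi)\ge\big(1-2e_\mu(\rho)-o(1)\big)\frac12n^2\ln n$.*

*Proof.* Since $e_\mu(\rho)\ge(1-\rho(B))(\frac12-\varepsilon)$, we have
$$\rho(B)\ge1-2e_\mu(\rho)-2\varepsilon\ge2\varepsilon.\tag{3}$$

**Categorical.** A single voter has gap $1$, so it lies outside $B$ by (a).

**Gaussian.** By Markov's inequality, $\|w\|_1\le X:=(\|\alpha\|_1+n)/\varepsilon$ except with probability $\varepsilon$. Each $w_i+w_j$ has density at most $\frac12$. Thus (a) and (3) give $2\varepsilon\le\varepsilon+n^2\gamma X$. It follows that $\|\alpha\|_1\ge n^{n/2-o(n)}$, and $\mathrm{KL}=\|\alpha\|_2^2/2\ge\|\alpha\|_1^2/(2n)$.

**Dirichlet.** Put $\alpha_0=\|\alpha\|_1$ and $q_i=\alpha_i/\alpha_0$. We first show that $\alpha_0$ is large. Write $w$ as a normalized vector of independent Gamma variables. The logarithm of a Gamma variable of shape $x$ has density at most $x^xe^{-x}/\Gamma(x)$, which is at most $\sqrt x/2$ by Stirling's lower bound. Property (b) confines $\ln\frac{w_k+w_l}{w_i+w_j}$ to $[-2\gamma,2\gamma]$. This variable is a difference of two independent such logarithms, with shapes at most $\alpha_0$. A union bound gives $\rho(B)\le2n^4\gamma\sqrt{\alpha_0}$, so
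$$\ln\alpha_0\ge n\ln n-O(n\ln\ln n).$$

We next show that the $q_i$ decay. Since $\mathrm{Var}(w_i)\le q_i/\alpha_0$, an index with $q_i\ge n^{-n/2}$ has $\mathbb P[w_i<q_i/2]\le4n^{n/2}/\alpha_0$. These probabilities sum to less than $2\varepsilon$. Hence some $w\in B$ in the simplex satisfies $q_i\le2w_i+n^{-n/2}$ for all $i$. By (c), $q_{(i)}\le3\Delta n^{-i/2}$.

Parametrize the simplex by omitting the coordinate with the largest $q_i$. The prior then has density $(n-1)!$. Differential entropy is subadditive, and a real variable of variance $\sigma^2$ has entropy at most $\frac12\ln(18\sigma^2)$. Therefore
$$\mathrm{KL}\ge\frac12\sum_{i=2}^n\ln\frac{\alpha_0}{18\,q_{(i)}}-\ln(n-1)!\ \ge\ \Big(\frac12+\frac18\Big)n^2\ln n-O(n^2\ln\ln n).$$

**Unrestricted.** Since $B$ is a cone, $\pi(B)$ is its relative volume in $\{w\ge0:\|w\|_1\le1\}$ or in the Euclidean unit ball. Both bodies lie in $[-1,1]^n$ and have volume at least $1/n!$. By (d), $\pi(B)\le n!\,\gamma^n$. Data processing gives $\mathrm{KL}\ge\rho(B)\ln(1/\pi(B))-\ln2$, and (3) concludes. ∎

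### 4.3 Matching Upper Bounds

The same budgets suffice to reproduce any vote on every voting pattern.

**Proposition 4.4.** *For any $u\in\mathbb R_{\ge0}^n$ with $\overline u>0$, each case below has a posterior with $\theta^+\le e^{-n/2}$ whose deterministic vote agrees with $h_u$ everywhere:*

1. *Gaussian, with $\mathrm{KL}\le n^{n+O(1)}$;*
2. *Dirichlet, with $\mathrm{KL}\le\frac58n^2\ln n+O(n\ln n)$;*
3. *unrestricted with prior $\mathrm{Dir}(\mathbf 1)$, with $\mathrm{KL}\le\frac12n^2\ln n+O(n\ln n)$.*

*Proof.* See Appendix B. ∎

The extra $\frac18$ arises because a Dirichlet law has a single concentration parameter. Making its large weights precise enough forces its small weights to be more precise than necessary.

## 5 Sample Complexity of the Fair Self-Bounding Algorithm

We now determine when the best posterior in each family certifies a given level. The lower bounds apply to every way of optimizing the certificates.

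**Theorem 5.1.** *Fix $r\in(0,\frac12)$ and $\zeta\in(0,1)$. Let*
$$m^\pm=(1\pm\zeta)\,\frac{\kappa\,n^2\ln n}{\ln\frac1{1-r}},$$
*with $\kappa=\frac58$ for Dirichlet posteriors and $\kappa=\frac12$ for unrestricted posteriors with prior $\mathrm{Dir}(\mathbf 1)$. For Gaussian posteriors, assume $r<\frac14$ and let $m^\pm=n^{(1\pm\zeta)n}$. For Categorical posteriors, let $m^\pm=\infty$.*

1. *On any separable task, if $m_a,m_b\ge m^+$, then almost surely some posterior of the family certifies level $r$ for both classifiers.*
2. *On $\mathcal D^\star$, for any sample size, the following holds with probability at least $1-3\delta-o(1)$: if $m_b\le m^-$, then no posterior of the family certifies level $r$ for either classifier.*

*Proof.* **Sufficiency.** Apply Proposition 4.4 to a vote with zero risk. The empirical Gibbs risks on $S$, $S_a$ and $S_b$ are at most $\theta^+=o(1)$. For each of these samples, the right side of (1) is at most $\frac{1+o(1)}{1+\zeta}\ln\frac1{1-r}$. Since $\mathrm{kl}(0\|r)=\ln\frac1{1-r}$, the three upper endpoints are at most some fixed $r'<r$. Thus $R_S^\uparrow,F\le r'$, and (2) gives $\mathfrak R,\mathfrak F\le r'+o(1)$.

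**Necessity for nonnegative weights.** Assume that the conclusion of Theorem 2.1 holds for the three samples. Nonnegative votes make no error on $S_a$, so $R_{S_a}^\downarrow=0$ and $\mathfrak F\ge F\ge R_{S_b}^\uparrow$. Certifying level $r$ therefore requires $e_\mu(\rho)\le R_{S_b}^\uparrow\le r$, and Theorem 4.3 applies. This excludes Categorical posteriors.

Put $\hat e=\widehat R_{S_b}(G_\rho)\le r$. By (1) and the convexity of $\mathrm{kl}(\cdot\|r)$,
$$\frac{\mathrm{KL}}{m_b}\le\mathrm{kl}(\hat e\|r)\le\Big(1-\frac{\hat e}r\Big)\ln\frac1{1-r}\le(1-2\hat e)\ln\frac1{1-r}.\tag{4}$$
With Theorem 4.3(3), this settles the Dirichlet case.

In the unrestricted case, (4) and Theorem 4.3(4) first give $m_b\ge n^2$. Votes have VC dimension $O(n)$. So, given any value $m_b\ge n^2$, uniform convergence (Vapnik, 1999) yields $\hat e=e_\mu(\rho)+o(1)$ for all $\rho$, with probability $1-o(1)$. We insert Theorem 4.3(4) in (4) again and divide by $1-2\hat e\ge1-2r$ to get $m_b>m^-$.

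**Necessity for Gaussian posteriors.** It suffices to prove $\mathrm{KL}\ge n^{n-o(n)}$. Indeed, $m_b\le m^-$ then makes the right side of (1) diverge for $S_b$, and
$$\mathfrak F\ge F\ge\tfrac12(R_{S_b}^\uparrow-R_{S_b}^\downarrow)=\tfrac12-o(1)>r.$$

For the stochastic classifier, let $e_0$ be its error on the examples $x=y\mathbf 1$. Its risk is a convex combination of $e_0$ and $e_\mu(\rho)$, and its EOP is $|e_0-e_\mu(\rho)|$. If both are at most $r$, then $e_\mu(\rho)\le2r<\frac12$, and Theorem 4.3(2) applies.

For the deterministic classifier, a risk at most $r$ forces $\alpha\cdot\mathbf 1>0$. Corollary 4.2 then gives $x\le\gamma y$, where $x=\overline\alpha/\sqrt n$ and $y=\|\alpha\|_1/\sqrt n>0$. With $\psi=\frac12-\Phi$, (2) gives
$$\frac12\ge\mathfrak F\ge\frac{\psi(y)-\psi(x)}{\psi(y)+\psi(x)}.$$
Hence $x/2\ge\psi(x)\ge\psi(y)/3\ge\min(y,1)/9$. Together with $x\le\gamma y$, this forces $y\ge2/(9\gamma)$. Thus $\mathrm{KL}\ge y^2/2\ge n^{n-o(n)}$. ∎

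**Analysis.** To leading order, determinism costs nothing: the partition bound reaches the threshold of the stochastic bound it starts from. The cost lies in the prior and the posterior family. For fixed $r$, a uniform prior on threshold functions certifies every separable task from $O(n^2)$ positive examples per group, and a VC bound does so from $O(n)$.

## 6 Conclusion

We showed that beating a coin flip can require weights as extreme as those needed to represent the hardest threshold function exactly. This determines the worst-case partition gap of a fair vote and the sample thresholds of the PAC-Bayesian EOP certificates. The results are asymptotic and worst-case. The construction needs very large $n$, and the upper bounds do not provide an efficient optimizer. It remains open whether weights $n^{\Omega(n)}$ can be forced at exponentially small advantage, and whether a tractable prior attains the rate $n^2$.

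## A Proof of Theorem 4.1

An example will consist of a weak signal plus a random signed sum of linear tests. A vote can detect the signal only if it nearly passes almost all the tests. The tests describe a chain of multiplications, and two layers of parity checks prevent a few failures from breaking the chain.

A linear form is called *binary* if its coefficients lie in $\{0,1\}$.

### A.1 Tools

We use three published results.

- **Alon and Vu (1997).** For large $k$, there is an invertible $A\in\{0,1\}^{k\times k}$ such that the largest absolute entry $\Lambda$ of $A^{-1}$ satisfies $\ln\Lambda\ge\frac k2\ln k-Ck$.
- **Erdős (1945).** If $M$ of the reals $x_\ell$ have $|x_\ell|\ge\tau>0$ and the $\sigma_\ell$ are independent uniform signs, then $\sum_\ell\sigma_\ell x_\ell$ falls in any given open interval of length $2\tau$ with probability at most $M^{-1/2}$.
- **Baraniuk et al. (2008).** For $1\le s\le d$, there is $P\in\{-1,+1\}^{q\times d}$ with $q\le Cs\ln(2d)$ such that $\|P\xi\|_2\ge\frac12\sqrt q\,\|\xi\|_2$ for every $\xi$ with at most $s$ nonzero entries. We call $P$ an $(s,d)$-*check matrix*.

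**Lemma A.1.** *If $P$ is an $(s,d)$-check matrix and at most $s$ entries of $\xi$ exceed $\tau$ in absolute value, then $\|\xi\|_\infty\le2\|P\xi\|_\infty+2d\tau$.*

*Proof.* Let $\xi'$ keep only those entries. Then $\|\xi'\|_\infty\le\|\xi'\|_2\le2\|P\xi'\|_\infty\le2\|P\xi\|_\infty+2d\tau$. The other entries are at most $\tau$. ∎

**Lemma A.2** (Splitting). *Let $\chi$ be a linear form with integer coefficients in $[-k,k]$, where $k\ge2$. There is a list of $O(\ln k)$ binary forms, using fewer new variables than forms, such that:*

- *any assignment with $\chi=0$ extends to one on which the whole list vanishes;*
- *on any assignment, $|\chi|$ is at most $Ck$ times the largest absolute value in the list.*

*Proof.* Expand the coefficients in base $-2$. This gives $\chi=\sum_{j=0}^h(-2)^j\chi_j$ with binary $\chi_j$ and $2^h\le Ck$. Introduce variables $x_j,x'_j,x''_j$ for $1\le j\le h$. The list consists of $x_j+x''_j$ and $x'_j+x''_j$ for $1\le j\le h$, together with
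$$\phi_j=\chi_j+x_j+x_{j+1}+x'_{j+1}\qquad(0\le j\le h),$$
where variables with an index out of range are omitted. We have
$$\sum_{j=0}^h(-2)^j\phi_j=\chi+\sum_{j=1}^h(-2)^{j-1}(x'_j-x_j).$$
Each $x'_j-x_j$ is a difference of two listed forms, which proves the second claim. For the first, set $x'_j=x_j=-x''_j$ and solve $\phi_h=\dots=\phi_1=0$ successively for $x_h,\dots,x_1$. The identity then gives $\phi_0=\chi=0$. ∎

### A.2 A Robust Multiplier

Take the Alon–Vu matrix $A$, and permute its rows and columns so that $\lambda:=-(A^{-1})_{11}$ has $|\lambda|=\Lambda$. We use an input variable $v_0$ and *principal* variables $v_1,\dots,v_k$. The *base forms* are the $k$ coordinates of
$$A(v_1,\dots,v_k)^\top+(v_0,0,\dots,0)^\top.$$
They are binary. If they are all at most $\tau$ in absolute value, multiplication by $A^{-1}$ gives
$$|v_1-\lambda v_0|\le k\Lambda\tau,\qquad |v_i|\le\Lambda(|v_0|+k\tau)\quad(1\le i\le k).\tag{5}$$

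A randomly chosen base form detects a single violation only with probability $1/k$. The next lemma raises this probability to an inverse polylogarithm, using $o(k)$ extra variables.

**Lemma A.3.** *Let $\beta=c/\ln^4k$ and $K=e^{C\ln^2k}$. After adding at most $2k/\ln k$ variables, there is a distribution $\nu$ on binary forms such that:*

- *every value of $v_0$ extends to an assignment with $v_1=\lambda v_0$ on which all forms in the support of $\nu$ vanish;*
- *if $\mathbb P_{\phi\sim\nu}[|\phi(v)|>\tau]\le\beta$, then every base form is at most $K\tau$ in absolute value.*

*Proof.* We build lists of binary forms, called levels. Level $0$ consists of the $d_0=k$ base forms. Put $\beta_0=c/\ln^3k$. Given level $i$ with $d_i\le k$ forms, let $s_i=\lfloor\beta_0d_i\rfloor$, and stop if $s_i=0$.

Otherwise, apply an $(s_i,d_i)$-check matrix to the forms of level $i$. Each row yields a form with integer coefficients in $[-k,k]$. Split each of these by Lemma A.2, and let level $i+1$ consist of all the resulting forms. For small enough $c$,
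$$d_{i+1}\le Cs_i\ln^2k\le d_i/\ln k.$$
So there are at most $\ln k$ levels, and at most $\sum_{i\ge1}d_i\le2k/\ln k$ new variables. Let $\nu$ pick a uniform level and then a uniform form in it.

For the first claim, solve the base equations and extend the solution level by level with Lemma A.2.

For the second claim, the hypothesis implies that at most $s_i$ forms of level $i$ exceed $\tau$. Let $\tau_i$ be the largest absolute value at level $i$. At the last level, $\tau_i\le\tau$. At the other levels, Lemmas A.1 and A.2 give $\tau_i\le Ck\,\tau_{i+1}+2k\tau$. Hence $\tau_0\le(Ck)^{\ln k}\tau\le K\tau$. ∎

### A.3 The Distribution

**Parameters.** Put $L=\ln n/\varepsilon$ and
$$T=\lceil200/\varepsilon^2\rceil,\quad s=\lceil T\ln^5n\rceil,\quad t=\lceil s^2\ln^2n\rceil,\quad Q=4tT,\quad H=\lceil\ln^3n\rceil.$$
Let $P$ be an $(s,t)$-check matrix with $q$ rows.

**Registers.** There are registers $u_{-H},\dots,u_t$, and $p_i,p'_i$ for $1\le i\le q$. The *register equations* are
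$$u_j-u_{j-1}-u_{j-1}=0\ \ (-H<j\le0),\qquad p_i-\sum_{j=1}^tP_{ij}u_{j-1}=0,\qquad p'_i-\sum_{j=1}^tP_{ij}u_j=0,$$
together with $x-x=0$ for every register $x$. Each equation has at most $t+1$ occurrences of registers.

Every register has $D^2$ *copies*, where $D$ is fixed below. A copy is a pair of voters, identified with its indicator vector. Its *value* under $w$ is the sum of its two weights.

**Blocks.** For $1\le j\le t$, there is a *chain block* with input $u_{j-1}$ and output $u_j$. For each $i\le q$, there are $s+1$ *check blocks* with input $p_i$ and output $p'_i$. The number of blocks is
$$N=t+q(s+1)=t\,(1+O(1/\ln n)).$$

A block has one voter for each variable of Lemma A.3, and one extra voter. Under $w$, each variable takes twice the weight of its voter. A binary form $\phi$ with coefficient vector $\mathbf c$ is encoded by the sign vector $[\phi]=(2\mathbf c-\mathbf 1,\,+1)$ on the block. Then
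$$w\cdot[\phi]=\phi(v)+w\cdot[0].\tag{6}$$

**Tests.** We draw the following vectors $\mathbf r_\ell$, $\ell\ge1$, independently.

- Each register equation gives $Q$ tests. In each test, every occurrence of a register is replaced by an independent uniform copy of it.
- Each block gives one test. With probability $\frac14$ each, it is $[0]$, or $[\phi]$ with $\phi\sim\nu$, or $[v_0]$ minus a uniform copy of the input, or $[v_1]$ minus a uniform copy of the output.

The *signal* $\mathbf r_0$ is an independent uniform copy of $u_{-H}$.

Let $D$ be the largest possible number of draws of copies. The event $\mathcal E$ that no copy is drawn twice has probability at least $1-\binom D2/D^2\ge\frac12$. We let $\mu$ be the law, given $\mathcal E$, of
$$z=\mathbf r_0+\sum_{\ell\ge1}\sigma_\ell\mathbf r_\ell+z'.$$
Here $z'$ puts $\pm(1,-1)$ on each undrawn copy, and $\pm1$ on each leftover voter outside the blocks and registers. These signs and the $\sigma_\ell$ are independent and uniform. Every voter is covered exactly once, so $z\in\{-1,+1\}^n$.

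**Counting the voters.** Both $N$ and the number of register voters are $L^{O(1)}$. They are at most $n^{0.05}$ if the constant $c$ of Theorem 4.1 is small. Take $k=\lfloor(1-4/\ln n)\,n/N\rfloor\ge n^{0.9}$. A block then has at most $k(1+3/\ln n)$ voters, so $n$ voters suffice. Moreover,
$$n_1:=n-(t-s)k=O(n/\ln n),\qquad \ln\Lambda\ge\tfrac k2\ln n-O(k\ln L).\tag{7}$$
In particular, $\gamma_0:=2\Lambda^{-t}$ satisfies $\ln\gamma_0\le-\frac n2\ln n+O(n\ln L)$.

**The perfect vote.** Set $u_j=2^{H+j}$ for $j\le0$ and $u_j=2^H\lambda^j$ for $j\ge0$. The register equations define $p_i$ and $p'_i=\lambda p_i$. Give each voter of a copy half the value of its register. Fill each block by Lemma A.3, with $v_0$ equal to its input, and choose its extra weight so that $w^\star\cdot[0]=0$. Leftover voters get weight $0$.

All tests and $z'$ are then orthogonal to $w^\star$, so $w^\star\cdot z=1$. At the end, we flip the coordinates on which $w^\star$ is negative. All voters of a register are flipped together, so (a)–(d) are unaffected. We carry out the analysis before this flip.

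### A.4 Analysis of a Vote in $B$

Fix $w\in B$. Let $\tau\ge0$ be the smallest number such that
$$\sum_{\ell\ge1}\mathbb P[|w\cdot\mathbf r_\ell|>\tau]\le T.\tag{8}$$
It exists because the left side is a right-continuous step function that eventually vanishes. Probabilities are not conditioned on $\mathcal E$ unless stated. A test *fails* if $|w\cdot\mathbf r_\ell|>\tau$.

**Step 1: Each register has a typical value.** Put $\eta=T/Q=1/(4t)\le\varepsilon/4$. By (8), a test of any register equation fails with probability at most $\eta$.

Applied to $x-x=0$, this shows that some copy of $x$ has a value within $\tau$ of the values of all but a fraction $\eta$ of the copies. From now on, $x$ denotes this value, and the copies within $\tau$ of it are called *typical*.

Since $(t+2)\eta<1$, each register equation has a test outcome that does not fail and uses only typical copies. Hence an equation with $j$ occurrences holds for the register values up to an error $(j+1)\tau$.

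**Step 2: The signal exceeds the tolerance.** We claim that
$$|u_{-H}|>8\tau.\tag{9}$$
Fix an outcome of the signal and the tests in $\mathcal E$. Then $w\cdot z=w\cdot\mathbf r_0+Z$, where $Z$ is symmetric. Consequently, over the random signs,
$$\mathbb E\,\mathrm{sign}(w\cdot z)\le\mathbb P\big[|Z|\le|w\cdot\mathbf r_0|\big],\tag{10}$$
and the left side vanishes if $w\cdot\mathbf r_0=0$. Since $w\in B$, the left side has average at least $2\varepsilon$ given $\mathcal E$. Also given $\mathcal E$, the signal is atypical with probability at most $2\eta$.

Suppose that (9) fails, so that typical signals have $|w\cdot\mathbf r_0|\le9\tau$. If $\tau=0$, we get $2\varepsilon\le2\eta$, which is false.

If $\tau>0$, let $M$ count the tests with $|w\cdot\mathbf r_\ell|\ge\tau$. Minimality of $\tau$ gives $\mathbb EM\ge T$. The tests are independent, so Chebyshev's inequality gives $\mathbb P[M<T/2]\le4/T$. Ten open intervals of length $2\tau$ cover $[-9\tau,9\tau]$. Thus Erdős's bound and (10) yield
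$$2\varepsilon\le2\eta+8/T+10\sqrt{2/T}<2\varepsilon.$$
This contradiction proves (9).

Since $2\eta<2\varepsilon$, (10) also shows that some outcome has a typical signal and $|Z|\le|w\cdot\mathbf r_0|$. Therefore
$$\overline w\le2(|u_{-H}|+\tau)\le4|u_{-H}|.\tag{11}$$

**Step 3: Most blocks multiply correctly.** Call a block *good* if its test fails with probability at most $\beta/4$. By (8), at most $4T/\beta\le s$ blocks are not good.

In a good block, $|w\cdot[0]|\le\tau$, since this test has probability at least $\frac14$. By (6) and Lemma A.3, all base forms are then at most $2K\tau$ in absolute value. Since $\beta+\eta<1$, the input test passes for some typical copy, so $v_0$ is within $3\tau$ of the input value. Likewise, $v_1$ is within $3\tau$ of the output value. With $K_1=3kK$, (5) gives
$$|\text{output}-\lambda\cdot\text{input}|\le K_1\Lambda\tau,\qquad |v_i|\le\Lambda(|\text{input}|+K_1\tau)\quad(1\le i\le k).\tag{12}$$

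**Step 4: Every link of the chain holds.** Let $\xi_j=u_j-\lambda u_{j-1}$ for $1\le j\le t$. By (12), all but at most $s$ entries of $\xi$ are at most $K_1\Lambda\tau$ in absolute value. Every row $i$ of $P$ has a good check block, so Step 1 gives
$$|(P\xi)_i|\le|p'_i-\lambda p_i|+(1+\Lambda)(t+2)\tau\le2K_1\Lambda\tau.$$
By Lemma A.1, $\|\xi\|_\infty\le K_2\Lambda\tau$, where $K_2=(2t+4)K_1=e^{O(\ln^2n)}\le2^H$.

For $-H<j\le0$, Step 1 gives $|u_j|-4\tau\ge2(|u_{j-1}|-4\tau)$. With (9), we obtain
$$|u_0|\ge2^{H-1}|u_{-H}|\ge4K_2\tau.$$
For $0\le j\le t$, it follows that
$$|\lambda^{-j}u_j-u_0|\le\sum_{i=1}^j\Lambda^{-i}|\xi_i|\le2K_2\tau\le\tfrac12|u_0|.$$
Thus $\frac12\Lambda^j|u_0|\le|u_j|\le\frac32\Lambda^j|u_0|$. Since $u_t$ is the value of a copy,
$$\max\{K_2\tau,\,|u_{-H}|\}\le|u_0|\le\gamma_0|u_t|\le\gamma_0\|w\|_1.\tag{13}$$

**Step 5: The four properties.** We take the constant in $\Delta$ large enough to absorb the error terms below.

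*(a)* The bound on the gap follows from (11) and (13). The value $u_{-H}$ is a sum of two weights. It is nonzero by (9), and its absolute value is at most $\gamma_0\|w\|_1$ by (13).

*(b)* Take the copy defining $u_t$ and another typical copy of that register. Their values differ by at most $\tau\le\gamma_0|u_t|$.

*(c)* By (12) and (13), the principal variables of a good chain block $j$ satisfy $|v_i|\le3\Lambda^j|u_0|\le6\Lambda^{j-t}\|w\|_1$. So, for any integer $0\le J\le t$, all but at most $n_1+Jk$ weights are at most $6\Lambda^{-J}\|w\|_1$ in absolute value. For $i>n_1$, take $J=\lfloor(i-1-n_1)/k\rfloor$. Then $Jk\ge i-O(n/\ln n)$, and (7) gives $J\ln\Lambda\ge\frac i2\ln n-O(n\ln L)$. For $i\le n_1$, the claim holds because $n^{i/2}=e^{O(n)}\le\Delta$.

*(d)* Let $w\in B\cap[-1,1]^n$, and choose $t-s$ good chain blocks. There are at most $2^t$ possible choices. In each chosen block, the base forms are at most $2K\tau\le\gamma_0n$ in absolute value. Since $|\det A|\ge1$, once $v_0$ is fixed, the $k$ principal weights lie in a set of volume at most $(\gamma_0n)^k$. By Fubini's theorem and (7),
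$$\mathrm{vol}(B\cap[-1,1]^n)\le2^t\,2^{n_1}(\gamma_0n)^{n-n_1}\le\exp\Big(-\frac{n^2}2\ln n+O(n^2\ln L)\Big)\le\gamma^n.\qquad∎$$

## B Proof of Proposition 4.4

**A representation with controlled decay.** We refine the classical vertex argument (Muroga et al., 1961). Let $x$ be a vertex of the nonempty pointed polyhedron
$$\{x\ge0:\ \mathrm{sign}(u\cdot z)\,x\cdot z\ge1\ \text{ for all }z\in\{-1,+1\}^n\}.$$
It solves an invertible linear system with coefficients in $\{0,\pm1\}$ and right sides in $\{0,1\}$. The columns of the $i$ largest coordinates contain an invertible $i\times i$ submatrix. Move the other coordinates to the right side. Cramer's rule and Hadamard's inequality give
$$x_{(1)}\le i^{i/2}(1+nx_{(i+1)})\qquad(1\le i\le n,\ \ x_{(n+1)}:=0).$$
Put $w_i=\lfloor2nx_i\rfloor+1$ and $W=\|w\|_1$. Since $|w\cdot z-2n\,x\cdot z|\le n$, the vote $h_w$ agrees with $h_u$. We also have $w_{(i)}\ge\frac12(1+nx_{(i+1)})$ and $W\le n(2nx_{(1)}+1)$. Therefore
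$$\overline w\ge n,\qquad W\le3n^{2+n/2},\qquad W\le6n^{2+i/2}\,w_{(i)}.\tag{14}$$

**Gaussian distribution.** Take $\alpha=w$. Then $\theta^+\le\Phi(\sqrt n)\le e^{-n/2}$ and $\mathrm{KL}\le W^2/2$.

**Dirichlet distribution.** Take $\alpha=Ww$, so that $\alpha_0:=\|\alpha\|_1=W^2$ and $\overline\alpha\ge nW$. The parameters are integers, so Hoeffding's inequality gives
$$\theta^+=\mathbb P\Big[\mathrm{Bin}(\alpha_0-1,\tfrac12)\ge\tfrac{\alpha_0+\overline\alpha}2\Big]\le e^{-\overline\alpha^2/(2\alpha_0)}\le e^{-n^2/2}.$$
At a point $y$ of the simplex, the density ratio is
$$\frac{d\rho}{d\pi}(y)=\binom{\alpha_0-1}{n-1}\,\frac{(\alpha_0-n)!}{\prod_i(\alpha_i-1)!}\prod_iy_i^{\alpha_i-1}.$$
It is largest at $y_i=(\alpha_i-1)/(\alpha_0-n)$. There, Stirling's bounds show that it is at most $\alpha_0^{n-1}\cdot e\sqrt{\alpha_0}\big/\prod_i\sqrt{\alpha_i}$. Using (14),
$$\mathrm{KL}\le1+\sum_i\ln\frac{\alpha_0}{\sqrt{\alpha_i}}=1+n\ln W+\frac12\sum_i\ln\frac W{w_{(i)}}\le\frac58n^2\ln n+O(n\ln n).$$

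**Unrestricted distribution.** Let $\rho$ be the law of $(1-\frac1W)\frac wW+\frac yW$ with $y\sim\mathrm{Dir}(\mathbf 1)$. Since $(1-\frac1W)\overline w>1\ge|y\cdot z|$, every vote in its support agrees with $h_w$, and $\theta^+=0$. This law is uniform on a copy of the simplex scaled by $1/W$. Hence
$$\mathrm{KL}=(n-1)\ln W\le\tfrac12n^2\ln n+O(n\ln n).\qquad∎$$
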